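# The A/B Testing Problem with Gaussian Priors: A Short Proof of the Comparative Statics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-neutral firm has a Gaussian prior over the quality of an idea and buys Gaussian data at a constant cost per observation. Azevedo, Mao, Montiel Olea and Velez (2021) describe how the value of an experiment and, when experimenting is profitable, its optimal size respond to the prior. This paper gives a short, self-contained proof. One logarithmic differentiation expresses the elasticities of the marginal product of data, in the sample size and in the prior standard deviation, as two instances of the same visibly monotone formula. The shape of the production function, the optimal sample size and its comparative statics are all read from this formula. The proof also corrects the 2021 statement, in which two cases are interchanged. An exact example shows that the correction is necessary.

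## 1 Introduction

A firm that screens ideas with A/B tests has to decide how many users each test deserves. The answer depends on what the firm already believes. Greater uncertainty makes a test more valuable, but it also makes the typical effect easier to detect, so the best test may become larger or smaller.

For Gaussian priors, the value of a test and its optimal size go back to Grundy et al. (1956) and Raiffa and Schlaifer (1961). Azevedo, Mao, Montiel Olea and Velez (2021), henceforth AMMV, rederive these as their Propositions 2 and 3. Their new main result, Proposition 4, gives the comparative statics in the prior mean $M$ and the prior standard deviation $s$.

This paper proves all three propositions from scratch. Let $f'(n)$ be the marginal product of data, $\theta$ the weight that the posterior mean puts on the data, and $v=s\sqrt\theta$. The proof rests on the identity

$$
d\log f'=\frac{e_1}{2}\,d\log n+e_2\,d\log s-\frac{M}{v^2}\,dM,
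\qquad
e_j:=(j-\theta)\Big(3+\frac{M^2}{s^2\theta}\Big)-4. \tag{1}
$$

Each $e_j+4$ is a product of positive factors that do not increase in $\theta$, and the first factor strictly decreases. Hence **both $e_1$ and $e_2$ strictly decrease in $n$, and $e_1<e_2$.** Monotonicity of $e_1$ makes the production function convex and then concave. Monotonicity of $e_2$ gives at most one threshold for the effect of $s$. The inequality $e_1<e_2$ puts that threshold in the concave region.

AMMV's argument uses an integral representation from Azevedo et al. (2020), two integrations by parts, a Gaussian convolution identity, the envelope theorem and two rescaling identities. It then computes three second derivatives separately and locates the roots of two quadratics. Here those steps are replaced by the distribution of the posterior mean and identity (1). Quadratics appear only to give the thresholds in closed form.

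Section 2 sets up the model and section 3 states the results, numbered as in AMMV. Section 4 gives the example that forces the correction, and section 5 concludes. Appendices A.1–A.4 contain the entire proof of the main result. The last two appendices cover AMMV's remaining claims, on non-Gaussian priors and minimax regret, and the main proof does not use them.

## 2 Model

### 2.1 The Model

An idea has quality $\Delta\sim N(M,s^2)$. A sample of real size $n>0$ costs $cn$ and yields a signal $\hat\Delta$, equal to $\Delta$ plus independent $N(0,\sigma^2/n)$ noise. The choice $n=0$ yields no signal. Throughout, $M\in\mathbb R$ and $s,\sigma,c>0$.

The firm picks an *experimentation strategy* $n\ge0$ and an *implementation strategy* $S\in\{0,1\}$, a measurable function of the signal. It maximizes

$$\Pi(n,S)=\mathbb E[S\Delta]-cn.$$

### 2.2 Related Literature

Valuing a sample through the Gaussian distribution of the posterior mean is the preposterior analysis of Raiffa and Schlaifer (1961). See also DeGroot (1970, sections 11.8–11.9) and the recent account in Chick et al. (2026, section 3.1). The resulting value is a call price in Bachelier's model, whose derivatives are standard. Appendix A.1 and the first step of A.2 are therefore classical.

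Frazier and Powell (2010) study the convex-then-concave shape of the value of information. Keppo et al. (2008) use option pricing to analyze the demand for information with two states. Feit and Berman (2019) find an optimal sample size that falls with prior dispersion in a related model. Sudijono et al. (2024) extend AMMV's comparative statics of value to programs of many experiments.

The closest work is AMMV, who also differentiate the first-order condition and who found the threshold $\tilde n$ below. Theirs is the only earlier proof of the full Proposition 4 that I know. The contribution here is the common factorization (1) and the argument built on it. All references to AMMV, including the correction, are to the version of March 23, 2021. I have not been able to consult the text of the 2023 journal version.

### 2.3 Notation and the Production Function

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $n>0$, put

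$$m=\frac Ms,\qquad \theta=\frac{s^2}{s^2+\sigma^2/n},\qquad v=s\sqrt\theta .$$

As $n$ runs from $0$ to $\infty$, $\theta$ strictly increases from $0$ to $1$.

Let $P=\mathbb E[\Delta\mid\hat\Delta]$ be the posterior mean. Since $\mathbb E[S\Delta]=\mathbb E[SP]$, it is optimal under any integrable prior to implement exactly when $P>0$. Profit is then $f(n)-cn+M^+$, where

$$f(n):=\mathbb E[P^+]-M^+,\qquad f(0)=0,$$

is the *production function* of Azevedo et al. (2020). Primes denote derivatives in $n$.

## 3 Main Results

### 3.1 Optimal Implementation Strategy

**Proposition 1** (Optimal Implementation Strategy)**.** *For $n>0$, the posterior mean is $P=M+\theta(\hat\Delta-M)$, and $P\sim N(M,v^2)$. It is optimal to implement exactly when the t-statistic $\hat\Delta\sqrt n/\sigma$ exceeds $t_n^*=-m\sigma/(s\sqrt n)$.*

So $n$, $s$ and $\sigma$ affect the value of an experiment only through $v$.

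### 3.2 Production Function and Optimal Experimentation Strategy

**Proposition 2** (Production Function; Grundy et al., 1956; Raiffa and Schlaifer, 1961)**.** *For $n>0$,*

$$f(n)=v\,\phi(M/v)-|M|\,\Phi(-|M|/v).$$

*On $[0,\infty)$, $f$ is continuous, bounded and strictly increasing. For $n>0$, $f''(n)$ has the sign of $\hat n-n$, where*

$$\hat n=\frac{\sigma^2}{8s^2}\Big(m^2-1+\sqrt{m^4+14m^2+1}\Big).$$

*Thus $f$ is convex on $[0,\hat n]$ and concave on $[\hat n,\infty)$. Moreover, $f'(n)\to0$ as $n\to\infty$, and $f'(0)=0$ if $M\ne0$.*

**Proposition 3** (Optimal Experimentation Strategy; same sources)**.** *Suppose that $f(n)>cn$ for some $n>0$. Then there is a unique optimal sample size $n^*$, and $n^*>\hat n$. The equation $f'(n)=c$ has one or two solutions, of which $n^*$ is the largest.*

The main result follows.

**Proposition 4** (Comparative Statics; AMMV, with part 4 corrected)**.** *For every $n>0$:*

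1. *$\partial f/\partial M$ is positive if $M<0$ and negative if $M>0$. At $M=0$ the left and right derivatives are $1/2$ and $-1/2$.*
2. *$\partial f/\partial s>0$.*

*If $f(n)>cn$ for some $n>0$, then $n^*$ is locally a smooth function of $(M,s)$, and:*

3. *$\partial n^*/\partial M$ has the sign of $-M$.*
4. *If $|M|\ge s$, then $\partial n^*/\partial s>0$. If $|M|<s$, then $\partial n^*/\partial s$ has the sign of $c-f'(\tilde n)$, where*

$$\tilde n=\frac{\sigma^2\big(3m^2+2+\sqrt{m^4+20m^2+4}\big)}{2s^2(1-m^2)}.$$

Statements about signs include the value zero. Part 4 therefore also settles the boundary cases $|M|=s$ and $f'(\tilde n)=c$, which AMMV omit. By part 2 and the first-order condition, maximized profit rises with $s$ whenever experimenting is profitable.

For $|M|<s$, AMMV assign $\partial n^*/\partial s$ the opposite sign, that of $f'(\tilde n)-c$. The slip is in the last paragraph of their proof, which infers $n^*<\tilde n$ from $f'(\tilde n)>c=f'(n^*)$ although $f'$ is decreasing there. The correct reading is that, when $|M|<s$, more uncertainty enlarges the experiment if data are expensive and shrinks it if they are cheap.

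AMMV's appendix also argues that parts 1 and 2 do not need a Gaussian prior. The following is a precise version.

**Remark** (General Priors)**.** *Let $\Delta=M+sX$, where $X$ has any fixed distribution with mean zero, and let $n>0$. If $\Delta$ takes each sign with positive probability, then part 2 and the first sentence of part 1 still hold.*

If $\Delta$ does not take both signs, then $f=0$.

### 3.3 Minimax Regret in the A/B Testing Problem

The regret of $(n,S)$ at quality $\delta$ is $\mathcal R(n,S,\delta)=\delta^+-\delta\,\mathbb E_\delta[S]+cn$. Let $r(n,S,G)$ be its average under a prior $G$. A prior is *least favorable* if it maximizes $\inf_{n,S}r(n,S,G)$.

Let $k\approx0.752$ be the positive solution of $\Phi(-k)=k\phi(k)$, and set

$$n_0=\Big(\frac{\sigma k^2\phi(k)}{2c}\Big)^{2/3},\qquad S_0=1\{\hat\Delta>0\},\qquad d_0=\frac{k\sigma}{\sqrt{n_0}}.$$

**Proposition 5** (Minimax Regret; Bross, 1950; Somerville, 1954; AMMV)**.** *The strategy $(n_0,S_0)$ minimizes maximum regret, and the uniform prior $G_0$ on $\{-d_0,d_0\}$ is least favorable.*

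The proof in A.6 is a condensed, self-contained form of AMMV's saddle-point verification, and I claim no new idea for it.

## 4 Illustrative Numerical Example

Take $M=0$ and $\sigma=1$, so that

$$f(n)=\frac{s^2}{\sqrt{2\pi}}\sqrt{\frac{n}{1+ns^2}}.$$

Experimenting is profitable at every cost, because $f(n)/n\to\infty$ as $n\to0$. The first-order condition is

$$n(1+ns^2)^3=\frac{s^4}{8\pi c^2}.$$

At $s=1$ the threshold is $\tilde n=2$, and $f'(\tilde n)=(432\pi)^{-1/2}$. Differentiating the first-order condition directly at $s=1$ gives

$$\frac{\partial n^*}{\partial s}=\frac{2n^*(2-n^*)}{1+4n^*}.$$

**Table 1.** Response of the optimal sample size at $M=0$, $s=\sigma=1$.

| Cost $c$ | Case | $n^*$ | $\partial n^*/\partial s$ | Sign stated in AMMV |
|---|---|---|---|---|
| $(64\pi)^{-1/2}$ | $f'(\tilde n)<c$ | $1$ | $2/5$ | negative |
| $(432\pi)^{-1/2}$ | $f'(\tilde n)=c$ | $2$ | $0$ | not covered |
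| $(1536\pi)^{-1/2}$ | $f'(\tilde n)>c$ | $3$ | $-6/13$ | positive |

Both cases with $|M|<s$ fail as printed in AMMV, and all three rows agree with Proposition 4 above.

## 5 Conclusion

With a Gaussian prior, the marginal product of data is a monomial in $n$ and $s$ times $v^3\phi(M/v)$. Its elasticities in $n$ and $s$ therefore take the same form. Comparing the two yields the comparative statics of the optimal experiment under linear costs.

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* The centered variable $\Delta-M-\theta(\hat\Delta-M)$ is jointly Gaussian with $\hat\Delta$ and uncorrelated with it, hence independent of it. So $P=M+\theta(\hat\Delta-M)$, which is Gaussian with mean $M$ and variance $\theta^2(s^2+\sigma^2/n)=v^2$. Finally, $P>0$ exactly when $\hat\Delta>-M\sigma^2/(ns^2)=t_n^*\sigma/\sqrt n$. □

### A.2 Proof of Proposition 2

*Proof.* **The value.** Write $P=M+vZ$ with $Z$ standard normal. Then

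$$f=\mathbb E\big[(vZ-|M|)^+\big].$$

For $M\le0$ this is the definition. For $M>0$ it follows from $P^+=P+(-P)^+$ and the symmetry of $Z$. Since $\mathbb E[Z\,1\{Z>z\}]=\phi(z)$, evaluating the expectation gives the stated formula, and differentiating under it gives

$$\frac{\partial f}{\partial v}=\phi(M/v),\qquad \frac{\partial f}{\partial |M|}=-\Phi(-|M|/v). \tag{2}$$

Also $0\le f\le v\le s$, so $f$ is bounded and is continuous at $n=0$.

**The identity.** By the definition of $v$,

$$\frac1{v^2}=\frac1{s^2}+\frac{\sigma^2}{ns^4}. \tag{3}$$

Hence $v'=\sigma^2v^3/(2n^2s^4)$, and by (2),

$$f'(n)=\frac{\sigma^2}{2n^2s^4}\;v^3\phi(M/v)>0. \tag{4}$$

The two terms on the right of (3) are the fractions $\theta$ and $1-\theta$ of their sum, so

$$d\log v=\frac{1-\theta}{2}\,d\log n+(2-\theta)\,d\log s. \tag{5}$$

The logarithmic differential of (4) is

$$d\log f'=-2\,d\log n-4\,d\log s+\Big(3+\frac{M^2}{v^2}\Big)d\log v-\frac M{v^2}\,dM.$$

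Substituting (5) proves (1). As observed there, $e_1$ and $e_2$ strictly decrease in $n$, and $e_1<e_2$.

**The shape.** By (1), $f''$ has the sign of $e_1$. Put $x=ns^2/\sigma^2$, so that $\theta=x/(1+x)$. The equation $e_1=0$ reads $4x^2+(1-m^2)x-m^2=0$. For $M\ne0$, its positive root gives $n=\hat n$. For $M=0$, we have $\hat n=0$ and $e_1<0$ everywhere. In either case $e_1$ has the sign of $\hat n-n$.

Finally, (3), (4) and $v\le s$ give

$$0<f'(n)\le\frac{\sigma^2}{2sn^2}\exp\Big(-\frac{M^2\sigma^2}{2ns^4}\Big).$$

This bound tends to zero as $n\to\infty$, and also as $n\to0$ if $M\neq0$. In the latter case $f'(0)=0$ by the mean value theorem. □

### A.3 Proof of Proposition 3

*Proof.* The continuous function $f(n)-cn$ vanishes at $0$, is positive somewhere, and tends to $-\infty$. So it has a maximizer, and every maximizer $n^*$ satisfies $n^*>0$, $f(n^*)>cn^*$ and $f'(n^*)=c$.

If $n^*\le\hat n$, convexity would give $f(n^*)\le n^*f'(n^*)=cn^*$. Therefore $n^*>\hat n$. Since $f'$ is strictly monotone on each of $(0,\hat n]$ and $(\hat n,\infty)$, the equation $f'=c$ has at most one solution in each. Thus $n^*$ is unique and is the largest solution. □

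### A.4 Proof of Proposition 4

*Proof.* Parts 1 and 2 follow from (2), because $v$ does not depend on $M$ and $\partial v/\partial s>0$ by (5).

The hypothesis of parts 3 and 4 persists under small changes of $(M,s)$. By A.3, $n^*$ is the only solution of $f'=c$ with $f''<0$, so it is smooth by the implicit function theorem. Along $n=n^*$ the left side of (1) vanishes, and $e_1<0$. Hence

$$\frac{|e_1|}{2}\,d\log n^*=e_2\,d\log s-\frac M{v^2}\,dM.$$

This proves part 3, and shows that $\partial n^*/\partial s$ has the sign of $e_2(n^*)$.

As $n\to\infty$, $e_2$ strictly decreases to $m^2-1$. So $e_2>0$ everywhere if $|M|\ge s$.

If $|M|<s$, the equation $e_2=0$ reads $(1-m^2)x^2-(3m^2+2)x-2m^2=0$, whose positive root gives $n=\tilde n$. Since $e_1(\tilde n)<e_2(\tilde n)=0$, both $\tilde n$ and $n^*$ lie in $(\hat n,\infty)$. On that interval $e_2$ and $f'$ both strictly decrease. Therefore

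$$\operatorname{sign}e_2(n^*)=\operatorname{sign}(\tilde n-n^*)=\operatorname{sign}\big(f'(n^*)-f'(\tilde n)\big)=\operatorname{sign}\big(c-f'(\tilde n)\big).\qquad\square$$

### A.5 Proof of the Remark

*Proof.* Put $\tau=\sigma/\sqrt n$. Every integrand differentiated below has derivatives bounded by a constant times $1+|X|$, locally uniformly in the parameters. This justifies differentiation under the expectation.

By Bayes' rule, the posterior mean at signal $t$ has the sign of

$$H(t)=\mathbb E\big[\Delta\,e^{(t\Delta-\Delta^2/2)/\tau^2}\big].$$

We have $\partial H/\partial t>0$, and $H\to\pm\infty$ as $t\to\pm\infty$ because $\Delta$ takes both signs. So $H$ has a unique zero $t$, which is continuously differentiable in $(M,s)$. With $U=(\Delta-t)/\tau$,

$$f+M^+=\mathbb E[\Delta\Phi(U)],\qquad \mathbb E[\Delta\phi(U)]=0.$$

Differentiate the first equation, using $\Delta=M+sX$. As in AMMV's proof of part 1, the second equation removes every constant multiple of $\mathbb E[\Delta\phi(U)]$, including the terms that contain derivatives of $t$. What remains is

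$$\frac{\partial(f+M^+)}{\partial M}=\mathbb E[\Phi(U)]\in(0,1),\qquad
s\,\frac{\partial f}{\partial s}=\operatorname{Cov}\big(\Delta,\Phi(U)\big)+\frac{\mathbb E[\Delta^2\phi(U)]}{\tau}.$$

The first formula gives part 1 for $M\neq0$. In the second, the covariance is nonnegative because $\Phi(U)$ increases in $\Delta$, and the last term is positive. □

### A.6 Proof of Proposition 5

*Proof.* For $n>0$, the regret of $(n,S_0)$ at $\delta$ is $R(n,|\delta|)$, where

$$R(n,d)=d\,\Phi(-d\sqrt n/\sigma)+cn.$$

The derivative of $z\Phi(-z)$ has the sign of $\Phi(-z)/\phi(z)-z$. The ratio $\Phi(-z)/\phi(z)=\int_0^\infty e^{-zu-u^2/2}\,du$ is positive and decreasing. So $k$ exists, is unique, and maximizes $z\Phi(-z)$ on $[0,\infty)$. Thus $d_0$ maximizes $R(n_0,\cdot)$.

Next,

$$\frac{\partial R}{\partial n}(n,d_0)=c-\frac{d_0^2}{2\sigma\sqrt n}\,\phi\Big(\frac{d_0\sqrt n}{\sigma}\Big)$$

increases in $n$ and vanishes at $n_0$. Thus $n_0$ minimizes $R(\cdot,d_0)$ on $[0,\infty)$.

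Under $G_0$, the posterior odds of $d_0$ against $-d_0$ are $\exp(2nd_0\hat\Delta/\sigma^2)$. So $S_0$ is optimal for every $n>0$, and $r(n,S,G_0)\ge R(n,d_0)$. This also holds at $n=0$, where both sides equal $d_0/2$. Altogether,

$$\mathcal R(n_0,S_0,\delta)\le R(n_0,d_0)\le r(n,S,G_0)\qquad\text{for all }\delta,\ n,\ S.$$

By the right inequality, no strategy has maximum regret below $R(n_0,d_0)$, and by the left, $(n_0,S_0)$ attains this bound. By the left inequality, no prior has optimized average regret above $R(n_0,d_0)$, and by the right, $G_0$ attains this bound. □
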